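# Log-ODE Methods at Large Depth: The Exact Growth Rate for Analytic Vector Fields and Almost All Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Log neural controlled differential equations (Log-NCDEs) replace a controlled differential equation by an ODE built from Lie brackets of length at most $N$. This paper determines how much can be gained by raising $N$. For every real-analytic vector field, almost every state, and almost every time series with a time channel and at least three observations, the terms of the Log-ODE series satisfy $\limsup_n(|F_n|/n!)^{1/n}=1/(2\pi R)$. Here $R$ is the radius of convergence of an explicit series of brackets. For the networks used in Log-NCDEs, and any path with a time channel other than a straight line, the series diverges at every scale for almost all weights and states. For vector fields bounded by one on the complex unit ball and paths of length $\varepsilon\to0$, a depth close to $2\pi/\varepsilon$ gives error at most $e^{-(2\pi-o(1))/\varepsilon}$, uniformly in the dimensions. When both dimensions are at least two, no Lie polynomial chosen from the path alone improves the constant $2\pi$.

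## 1 Introduction

### 1.1 Log Neural Controlled Differential Equations

Let $X:[0,1]\to\mathbb R^v$ be continuous and of bounded variation, and let $f=(f_1,\dots,f_v)$ be vector fields on $\mathbb R^u$. Consider the controlled differential equation (CDE)
$$
\mathrm dh_t=\varepsilon f(h_t)\,\mathrm dX_t,\qquad h_0=y, \tag{1}
$$
where $\varepsilon$ sets the scale of the data. Let $\bar f$ be the Lie algebra homomorphism sending the basis vector $e_i$ to $f_i$, and let $F_n$ be the image under $\bar f$ of level $n$ of the log-signature of $X$. The depth-$N$ Log-ODE method approximates $h_1$ by the time-one flow of
$$
\varepsilon F_1+\varepsilon^2F_2+\dots+\varepsilon^NF_N. \tag{2}
$$

Walker et al. (2024) obtain Log-NCDEs by applying this method to a neural network $f_\theta$ on each interval of a partition. They use $N\le2$, observe that (2) need not converge as $N\to\infty$, and propose greater depths as future work. This paper asks what greater depth can achieve when computation is free.

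### 1.2 Raising the Depth

Boutaib et al. (2014) prove dimension-free error bounds for each fixed depth, without tracking how the constants grow with $N$. Bayer et al. (2023) choose the depth adaptively.

Linear vector fields are better understood. There, (2) is the Magnus series, which converges at small scales (Magnus, 1954; Moan and Niesen, 2008). Ferrucci et al. (2026) optimise the depth of Euler schemes for linear CDEs. The convergence of the log-signature itself, in a tensor norm, is a different question (Lyons and Sidorova, 2006).

### 1.3 Backward Error Analysis

For nonlinear analytic fields, (2) is a modified equation in the sense of numerical analysis. It is known that $|F_n|\le C^nn!$, and that a suitable truncation has error $O(e^{-c/\varepsilon})$ for some $c>0$ (Neishtadt, 1984; Benettin and Giorgilli, 1994; Hairer and Lubich, 1997; Reich, 1999). Quadrature examples based on Bernoulli numbers show that factorial growth can occur (Hairer et al., 2006, Section IX.7).

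Exponents of the form $2\pi$ times a complex time also have precedents. They arise in continuous averaging (Treschev, 1997), in time-dependent modified equations (Moan, 2006), and in the theory of parabolic germs in one variable (Écalle, 1981). The first two use constructions other than the partial sums (2). To our knowledge, the exact growth rate of $F_n$ for a general analytic field has not been determined.

### 1.4 Contributions

Theorem 4.1 gives this rate for every real-analytic field, at almost every state and for almost all data. It also gives the exponential rate of the error, as an upper limit, for almost every value of $N\varepsilon$ below an explicit threshold. No genericity is required of the field, so the theorem applies to trained networks with analytic activations.

Theorem 4.2 shows that divergence is typical for the architecture of Walker et al. It holds for every path with a time channel other than a straight line, at almost all weights and states.

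Theorem 4.3 shows that $2\pi$ is the sharp worst-case exponent, even when the log-signature may be replaced by any other Lie polynomial. Theorem 4.4 exhibits a single network for which no depth beats the corresponding error floor.

## 2 Mathematical Background

### 2.1 The Log-ODE Series

The Lie bracket is $\mathrm{ad}_AH=[A,H]=J_HA-J_AH$, where $J_A$ is the Jacobian of $A$. Vector fields act on functions by differentiation, and norms are Euclidean. A real-analytic $f$ on $\mathbb R^u$ extends holomorphically to a connected neighbourhood $\Omega\subset\mathbb C^u$ of $\mathbb R^u$.

Write $\Phi_\varepsilon(y)=h_1$ for the solution of (1), write $\Psi_{N,\varepsilon}(y)$ for the time-one flow of (2), and set
$$
E_N(\varepsilon,y)=|\Psi_{N,\varepsilon}(y)-\Phi_\varepsilon(y)|.
$$
Every upper bound on $E_N$ below includes the claim that both solutions exist. These definitions also make sense for complex $\varepsilon$, $y$ and $X$.

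For holomorphic $\psi$, the identity
$$
\psi\circ\Phi_\varepsilon=\exp\Big(\sum_{n\ge1}\varepsilon^nF_n\Big)\psi \tag{3}
$$
holds between Taylor series in $\varepsilon$ (Chen, 1957; Strichartz, 1987). Consequently,
$$
\Psi_{N,\varepsilon}(y)-\Phi_\varepsilon(y)=-\varepsilon^{N+1}F_{N+1}(y)+O(\varepsilon^{N+2}). \tag{4}
$$

**Definition 2.1.** The *growth rate* at $z\in\Omega$ is $\lambda(z)=\limsup_n\big(|F_n(z)|/n!\big)^{1/n}$.

If $\lambda(z)>0$, then the terms $\varepsilon^nF_n(z)$ are unbounded for every $\varepsilon\neq0$.

### 2.2 The Bracket Radius

Let $v\ge2$. The path $X$ has a *time channel* if $X^1_t=t$. In this case, write $X_t=X_0+tx+B_t$, where $x=X_1-X_0$ is the increment. The *bridge* $B$ vanishes at both endpoints and has $B^1=0$. With $A=F_1=\sum_ix_if_i$,
$$
f\,\mathrm dX=A\,\mathrm dt+\sum_{i\ge2}f_i\,\mathrm dB^i. \tag{5}
$$

Fix $x$ and observation times $0=t_0<\dots<t_K=1$. Up to translation, a linearly interpolated time series is then determined by
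$$
b=(B_{t_1},\dots,B_{t_{K-1}})\in\mathbb R^d,\qquad d=(K-1)(v-1).
$$
Each $F_n$ is a polynomial in $b$.

**Definition 2.2.** The *bracket radius* $R(z)$ is the smallest of the radii of convergence of
$$
g_i(\tau,z)=\sum_{k\ge0}\frac{\tau^k}{k!}\,\mathrm{ad}_A^kf_i(z),\qquad i=2,\dots,v. \tag{6}
$$
The *uniform bracket radius* $R_*(z)$ is the supremum of those $r$ for which a bound $|\mathrm{ad}_A^kf_i|\le Ck!\,r^{-k}$ holds, for all $k$ and $i\ge2$, on some complex neighbourhood of $z$.

Both radii depend on the path only through $x$. If $\varphi_\tau$ is the flow of $A$, then for small $\tau$,
$$
g_i(\tau,z)=(\varphi_\tau^*f_i)(z)=J_{\varphi_\tau}(z)^{-1}f_i(\varphi_\tau(z)).
$$
Hence $0<R_*\le R\le\infty$. Informally, $R$ is the distance in complex time to the first singularity seen along the depth-one solution.

### 2.3 Plurisubharmonic Functions

If $P$ is a holomorphic map, then $\log|P|$ is plurisubharmonic (psh). We count the constant $-\infty$ as psh.

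Let $p_n$ be psh functions on a connected open set $D\subset\mathbb C^m$ that are locally uniformly bounded above. Put $p=\limsup_np_n$, and let $p^*$ be the least upper semicontinuous majorant of $p$. We use four standard facts (Klimek, 1991).

- **(P1)** The function $p^*$ is psh. If it is not identically $-\infty$, then it is finite at almost every point of $D\cap\mathbb R^m$.
- **(P2)** We have $p=p^*$ at almost every point of $D\cap\mathbb R^m$.
- **(P3)** If $p^*(z)<c$, then $p_n\le c$ on a fixed neighbourhood of $z$ for all large $n$. This is Hartogs' lemma.
- **(P4)** A psh function is constant if it is bounded above on all of $\mathbb C^m$, or if it attains its maximum on a connected open set.

The exceptional sets in (P1) and (P2) are pluripolar, the latter by Bedford and Taylor (1982, Theorem 7.1). Pluripolar sets meet $\mathbb R^m$ in Lebesgue null sets.

## 3 Method

The argument has two parts. First, we bound $\lambda$ by a quantity that does not depend on the bridge, even when the bridge is complex and large. Second, (P4) forces the regularised growth rate to be independent of $b$. It can therefore be calculated next to the straight line, where the linearisation is explicit.

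Using potential theory to prove generic divergence is an idea of Ilyashenko, developed by Pérez-Marco (2003). Here, the sharp upper bound allows it to deliver an exact rate.

### 3.1 Bounding the Terms

Write $\Phi_\varepsilon(z)=z+\varepsilon G(z,\varepsilon)$, so that $G(\cdot,0)=F_1$.

**Lemma 3.1.** *Let $f$ be holomorphic on an open subset of $\mathbb C^u$, and allow $X$ to be complex. Suppose that the solution of $Y_0'=F_1(Y_0)$, $Y_0(0)=z$, is holomorphic for $|s|<r_1$. Suppose also that $G$ is holomorphic and bounded by $M$ on a neighbourhood of*
$$
\{(Y_0(s)+w,\varepsilon):\ |s|<r_1,\ |w|\le\delta,\ |\varepsilon|\le\delta\}.
$$
*Then, for $0<a<2\pi r_1$ and all $n$,*
$$
|F_n(z)|\le C\,n!\,a^{-n},
$$
*where $C$ depends only on $r_1,\delta,M$ and $a$.*

The next lemma removes the requirement that the flow stays in $\Omega$.

**Lemma 3.2.** *Let $f$ be real-analytic, and consider paths with a time channel and increment $x$. Let $z_0\in\Omega$ and $0<a<2\pi R_*(z_0)$. There is a ball $U$ about $z_0$ such that, for each $T$,*
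$$
|F_n(z)|\le C_T\,n!\,a^{-n}
$$
*for all $n$, all $z\in U$, and all complex bridges of total variation at most $T$.*

Both lemmas are proved in Appendix A.

### 3.2 Bounding the Error

**Lemma 3.3.** *Suppose that $|F_n|\le Cn!\,a_1^{-n}$ for all $n$ on the complex ball of radius $\delta$ about $y$. Suppose that $\Phi_\varepsilon(y)$ is holomorphic in $\varepsilon$ and lies in this ball for $|\varepsilon|<\varepsilon_0$. Let $0<a<a_1$. There is $N_0=N_0(C,\delta,\varepsilon_0,a,a_1)$ such that, for $N\ge N_0$, the map $\varepsilon\mapsto\Psi_{N,\varepsilon}(y)-\Phi_\varepsilon(y)$ is holomorphic on $|\varepsilon|<ea/N$ and satisfies*
$$
E_N(\varepsilon,y)\le2\delta\Big(\frac{N|\varepsilon|}{ea}\Big)^{N+1}. \tag{7}
$$
*In particular, $E_N(\varepsilon,y)\le2\delta e^{-a/\varepsilon}$ when $\varepsilon>0$ and $N=\lfloor a/\varepsilon\rfloor\ge N_0$.*

The proof, in Appendix A.3, is the usual maximum principle argument of backward error analysis.

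### 3.3 Linearising at the Straight Line

For a continuous $w:[0,1]\to\mathbb R$ of bounded variation, define $\beta_k(w)$ and $\hat w_j$ by
$$
\sum_{k\ge0}\beta_k(w)\xi^k=\frac{\xi}{e^\xi-1}\int_0^1e^{t\xi}\,\mathrm dw_t,
\qquad
\hat w_j=\int_0^1e^{2\pi\mathrm ijt}\,\mathrm dw_t.
$$
If $w$ is not affine, then uniqueness of Fourier coefficients gives a least $q\ge1$ with $\hat w_q\ne0$. We call $q$ the *first harmonic* of $w$.

**Lemma 3.4.** *Let $A$ and $H$ be vector fields that are holomorphic near $z$.*

*(a) For the equation $\mathrm dh=\varepsilon(A\,\mathrm dt+cH\,\mathrm dw)$, we have $\partial_cF_{k+1}|_{c=0}=\beta_k(w)\,\mathrm{ad}_A^kH$.*

*(b) Let $w$ have first harmonic $q$, and suppose that $|\beta_k(w)\,\mathrm{ad}_A^kH|\le C(k+1)!\,a^{-k}$ for all $k$ on a neighbourhood of $z$. Then, for each $r<a/(2\pi q)$, we have $|\mathrm{ad}_A^kH|\le C'k!\,r^{-k}$ for all $k$ on a smaller neighbourhood.*

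Part (a) is a form of the classical formula for the derivative of the exponential. Both parts are proved in Appendix A.4.

### 3.4 Limitations

The method requires analyticity, so it does not cover ReLU networks. All results concern a single interval, with the ODE solved exactly, and none concerns predictive accuracy after training.

Theorem 4.1 identifies upper limits for dilations of a fixed path, and it treats the error only when $N\varepsilon<2\pi eR$. Lower bounds that hold at all depths simultaneously are proved for the worst case (Theorem 4.3) and for one network (Theorem 4.4).

## 4 Results

### 4.1 Analytic Vector Fields

**Theorem 4.1.** *Let $f$ be real-analytic on $\mathbb R^u$, with $v\ge2$. Fix an increment $x$ with $x_1=1$, and observation times $t_0<\dots<t_K$ with $K\ge2$. For almost every $(y,b)\in\mathbb R^u\times\mathbb R^d$, the following hold with $R=R(y)$ and $1/\infty=0$.*

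*(a) The growth rate is*
$$
\limsup_{n\to\infty}\Big(\frac{|F_n(y)|}{n!}\Big)^{1/n}=\frac1{2\pi R}.
$$

*(b) For almost every $\kappa\in(0,2\pi eR)$,*
$$
\limsup_{N\to\infty}E_N(\kappa/N,y)^{1/N}=\frac{\kappa}{2\pi eR}.
$$
*The inequality $\le$ holds for every $\kappa$ in this interval.*

*Proof.* See Appendix B.1. ∎

When $R<\infty$ and $\varepsilon=\kappa/N$, part (b) reads
$$
\limsup_{N\to\infty}\ \varepsilon\log E_N(\varepsilon,y)=\kappa\log\frac{\kappa}{2\pi eR}.
$$
The right-hand side is smallest at $\kappa=2\pi R$. In this sense, the best depth is $2\pi R/\varepsilon$ and the best error is $e^{-2\pi R/\varepsilon}$.

### 4.2 Neural Vector Fields

A *Log-NCDE network* is a fully connected network $f_\theta:\mathbb R^u\to\mathbb R^{u\times v}$ with at least one hidden layer, the SiLU activation $\sigma(z)=z/(1+e^{-z})$ in its hidden layers, and a final $\tanh$. This is the architecture used by Walker et al. (2024). The vector $\theta$ lists all weights and biases.

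**Theorem 4.2.** *Fix any such architecture with $u\ge1$ and $v\ge2$. Let $X$ be any continuous path of bounded variation that has a time channel and is not a straight line. For almost every $(\theta,y)$,*
$$
0<\lambda(y)<\infty\qquad\text{and}\qquad R(y)<\infty.
$$
*In particular, $\sum_n\varepsilon^nF_n(y)$ diverges for every $\varepsilon\ne0$.*

*Proof.* See Appendix B.2. ∎

### 4.3 The Worst Case

Let $\mathcal F$ be the set of $f$ that are holomorphic on the unit ball of $\mathbb C^u$, real at real points, and satisfy $|f(z)x|\le|x|$ for $x\in\mathbb R^v$. By rescaling, a field bounded by $M$ on a ball of radius $\rho$, driven by a path of length $L$, corresponds to $\varepsilon=ML/\rho$.

**Theorem 4.3.**

*(a) For each $a\in(0,2\pi)$ there is $\varepsilon_0>0$, independent of $u$ and $v$, such that*
$$
E_{\lfloor a/\varepsilon\rfloor}(\varepsilon,0)\le e^{-a/\varepsilon}
$$
*for all $0<\varepsilon<\varepsilon_0$, all $f\in\mathcal F$, and all $X$ of length at most one.*

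*(b) Let $u,v\ge2$. There is an absolute constant $c>0$ such that, for each sufficiently small $\varepsilon>0$, some two-segment path $X$ of length one has the following property. For every real Lie polynomial $\ell$, there is an entire $f\in\mathcal F$ for which the time-one flow of $\bar f(\ell)$ from $0$ differs from $\Phi_\varepsilon(0)$ by at least*
$$
c\,\varepsilon^{3/2}e^{-2\pi/\varepsilon}.
$$

*Proof.* See Appendix B.3. ∎

In part (b), $\ell$ may have any degree and may depend arbitrarily on $X$ and $\varepsilon$. Reweighting the log-signature therefore cannot improve the worst-case exponent.

### 4.4 Toy Network

Take $u=v=2$ and
$$
f_1(z)=\tfrac12e_1,\qquad f_2(z)=\tanh(2z_1)\,e_2,\qquad X_t=\big(t,\min\{t,1-t\}\big). \tag{8}
$$
Since $\sigma(z)-\sigma(-z)=z$, every Log-NCDE architecture with these dimensions and hidden widths at least two realises this field. The smallest bracket radius over real states is $\pi/2$.

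**Theorem 4.4.** *For (8), as $\varepsilon\downarrow0$,*
$$
\inf_{N\ge1}\ \sup_{y\in\mathbb R^2}E_N(\varepsilon,y)=e^{-(\pi^2+o(1))/\varepsilon}.
$$
*For each fixed $\varepsilon\in(0,1]$, we have $\sup_yE_N(\varepsilon,y)\to\infty$ as $N\to\infty$.*

*Proof.* See Appendix B.4. ∎

## 5 Discussion

Level $n$ of the log-signature has roughly $v^n/n$ coordinates. Theorem 4.1 shows that the growth rate is determined by just $v-1$ of the corresponding brackets, namely $\mathrm{ad}_A^{n-1}f_i$. For almost all data, the interior observations have no effect on the rate.

Some exceptional data are unavoidable. A straight line has $F_n=0$ for $n\ge2$. If the bridge has period $1/q$, then the signature is the $q$-th power of the signature of a path dilated by $1/q$, and Lemma 3.2 gives $\lambda\le1/(2\pi qR_*)$.

The divergence is introduced by the logarithm, since $\Phi_\varepsilon(y)$ itself is analytic near $\varepsilon=0$. Linear fields do not reveal it, as they have $R=\infty$. When $K=v=2$ and $t_1=1/2$, the series (2) is the Baker–Campbell–Hausdorff series of $A/2+bf_2$ and $A/2-bf_2$. Theorem 4.1 thus gives the growth rate of that series for any analytic $A$ and $f_2$, at almost every $(y,b)$.

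## 6 Conclusion

For analytic vector fields and almost all time series and states, the Log-ODE series has growth rate $1/(2\pi R)$. This rate is positive for almost all Log-NCDE networks. Raising the depth can make the error exponentially small in the inverse scale, with sharp worst-case constant $2\pi$. Two natural next questions are to describe the exceptional data in Theorem 4.1, and to decide whether its formula holds almost surely for Brownian paths.

## Appendix A: Proofs of the Lemmas

### A.1 Proof of Lemma 3.1

The formal flow solves a difference equation with small step, a class of equations studied by Fruchard and Schäfke (2001). We solve it in a Banach algebra where $\varepsilon$ has small norm and $\varepsilon\partial_s$ has norm below $2\pi$.

**The formal equation.** Put $V=\sum_{n\ge0}\varepsilon^nF_{n+1}$ and
$$
Y(s,\varepsilon)=(e^{sV}\mathrm{id})(z)\in\mathbb C^u[[s,\varepsilon]].
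$$
The coefficient of $s\varepsilon^n$ in $Y$ is $F_{n+1}(z)$. Since $V$ is a derivation, $(e^{sV}\psi)(z)=\psi(Y)$ for holomorphic $\psi$. By (3),
$$
Y(s+\varepsilon,\varepsilon)=(e^{sV}\Phi_\varepsilon)(z)=Y+\varepsilon G(Y,\varepsilon).
$$
That is, $(e^{\varepsilon\partial_s}-1)Y=\varepsilon G(Y,\varepsilon)$.

Write $\xi/(e^\xi-1)=1+\xi\gamma(\xi)$, where $\gamma=\sum_k\gamma_k\xi^k$ has radius of convergence $2\pi$. Applying this series with $\xi=\varepsilon\partial_s$ and cancelling $\varepsilon$ gives
$$
\partial_sY=\big(1+\varepsilon\partial_s\gamma(\varepsilon\partial_s)\big)G(Y,\varepsilon).
$$
Let $I$ denote integration in $s$ from $0$, and let $\Pi=I\partial_s$, which deletes the terms independent of $s$. Then
$$
Y=z+IG(Y,\varepsilon)+\Pi\,\varepsilon\gamma(\varepsilon\partial_s)G(Y,\varepsilon). \tag{9}
$$
Both operators on the right raise total degree. Hence (9) has exactly one formal solution with constant term $z$.

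**The norm.** Choose $a<a_1<2\pi r<2\pi r_1$. For an integer $L\ge1$, define
$$
\Big\|\sum U_{mn}s^m\varepsilon^n\Big\|=\sum|U_{mn}|\,\mu_{mn},
\qquad
\mu_{mn}=\frac{r^ma_1^n}{(m+L+1)\cdots(m+L+n)}.
$$
The same definition is used when the coefficients are multilinear maps. Put $\eta=a_1/(L+1)$. The weights have four properties.

1. We have $\mu_{m+m',n+n'}\le\mu_{mn}\mu_{m'n'}$, so the norm is submultiplicative.
2. We have $\mu_{m,n+1}\le\eta\mu_{mn}$, so multiplication by $\varepsilon$ has norm at most $\eta$.
3. We have $m\mu_{m-1,n+1}=\frac{a_1}{r}\frac{m}{m+L}\mu_{mn}$, so $\|\varepsilon\partial_s\|\le a_1/r<2\pi$. Thus $\|\gamma(\varepsilon\partial_s)\|\le\sum_k|\gamma_k|(a_1/r)^k<\infty$.
4. We have $\mu_{m+1,n}\le r\mu_{mn}$, so $I$ has norm at most $r/(m+1)$ on series divisible by $s^m$.

Also $\|\Pi\|\le1$. The constants $C$ in the next step depend only on $r_1,\delta,M,r$ and $a_1$, and not on $L$.

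**The fixed point.** Expand
$$
G(Y_0(s)+w,\varepsilon)=\sum_{j,k\ge0}\varepsilon^kG_{jk}(s)[w,\dots,w],
$$
where $G_{jk}(s)$ is symmetric and $j$-linear. Cauchy's estimates and polarisation bound its operator norm by $Me^j\delta^{-j-k}$ for $|s|<r_1$. Therefore
$$
\|G_{jk}\|\le\frac{Me^j\delta^{-j-k}}{1-r/r_1}.
$$

Write $G(Y_0+Z,\varepsilon)=G_{00}+G_{10}Z+Q(Z)$. If $\eta$ is small and $\|Z\|,\|Z'\|\le\sqrt\eta$, then properties 1 and 2 give
$$
\|Q(Z)\|\le C\eta,\qquad\|Q(Z)-Q(Z')\|\le C\sqrt\eta\,\|Z-Z'\|.
$$
By property 4, $\|(IG_{10})^k\|\le(r\|G_{10}\|)^k/k!$. Thus $1-IG_{10}$ has an inverse of norm at most $C$.

Since $Y_0=z+IG_{00}$, equation (9) for $Y=Y_0+Z$ becomes
$$
Z=(1-IG_{10})^{-1}\Big[IQ(Z)+\Pi\,\varepsilon\gamma(\varepsilon\partial_s)\big(G_{00}+G_{10}Z+Q(Z)\big)\Big].
$$
Consider the closed ball of radius $\sqrt\eta$ among the series divisible by $s$. On this ball, the right-hand side is divisible by $s$, has norm at most $C\eta$, and has Lipschitz constant at most $C\sqrt\eta$. Fix $L$ large enough for it to be a contraction of the ball into itself, with $\eta\le1$. By formal uniqueness, the fixed point is $Y-Y_0$.

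Reading off the coefficient of $s\varepsilon^n$ for $n\ge1$ gives
$$
|F_{n+1}(z)|\le\frac1{\mu_{1n}}=\frac{n!}{ra_1^n}\binom{n+L+1}{n}\le\frac{n!\,(n+1)^{L+1}}{ra_1^n}.
$$
The lemma follows, since $a<a_1$ and $|F_1(z)|\le M$. ∎

### A.2 Proof of Lemma 3.2

Choose $a/(2\pi)<r_1<r_2<R_*(z_0)$. There is a ball $U'$ about $z_0$ such that the series (6) converge uniformly, and are bounded, on $\{|\tau|<r_2\}\times U'$. On this subset of $\mathbb C^{1+u}$, define
$$
\tilde A=(1,0),\qquad\tilde f_i(\tau,z)=(0,g_i(\tau,z))\quad(i\ge2).
$$
Let $\tilde F_n$ be the Log-ODE terms obtained by using these fields in (5).

For small $\tau$ and any holomorphic fields $H$ and $H'$,
$$
[\tilde A,(0,\varphi_\tau^*H)]=(0,\varphi_\tau^*[A,H]),
\qquad
[(0,\varphi_\tau^*H),(0,\varphi_\tau^*H')]=(0,\varphi_\tau^*[H,H']).
$$
Induction on the length of a bracket gives $\tilde F_n(0,z)=(0,F_n(z))$ for $n\ge2$.

The orbit of $\tilde F_1=\tilde A$ from $(0,z)$ is $s\mapsto(s,z)$. Let $U$ be the concentric ball with half the radius of $U'$. For $z\in U$ and $|s|<r_1$, these orbits stay a fixed distance from the boundary of the domain.

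Now suppose that the bridge has variation at most $T$. A solution of the extended CDE moves by at most $M_T|\varepsilon|$ while it remains in the domain. The hypotheses of Lemma 3.1 therefore hold with $M=M_T$ and a small $\delta=\delta_T$, uniformly in $z\in U$ and in the bridge. That lemma gives the bound for $n\ge2$, and $F_1=A$ is bounded on $U$. ∎

### A.3 Proof of Lemma 3.3

Let $\vartheta=a/a_1<1$ and $|\varepsilon|<ea/N$. Using $n!\le e\sqrt n(n/e)^n$, we have on the ball
$$
\sum_{n\le N}|\varepsilon^nF_n|
\le Ce\sum_{n\le N}\sqrt n\Big(\frac{\vartheta n}{N}\Big)^n
\le\frac{Ce}{N}\sum_{n\ge1}n^{3/2}\vartheta^n.
$$
For large $N$, this is less than $\delta$, and also $ea/N<\varepsilon_0$. The flow of (2) from $y$ then stays in the ball up to time one and depends holomorphically on $\varepsilon$.

The difference $\Psi_{N,\varepsilon}(y)-\Phi_\varepsilon(y)$ is bounded by $2\delta$. By (4), it vanishes to order at least $N+1$ at $\varepsilon=0$. The Schwarz lemma gives (7). For $N=\lfloor a/\varepsilon\rfloor$, the right-hand side of (7) is at most $2\delta e^{-(N+1)}\le2\delta e^{-a/\varepsilon}$. ∎

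### A.4 Proof of Lemma 3.4

(a) Treat $A$ and $H$ as non-commuting letters. The signature is
$$
e^A+c\int_0^1e^{tA}He^{(1-t)A}\,\mathrm dw_t+O(c^2).
$$
If its logarithm is $A+cH'+O(c^2)$, then the signature also equals
$$
e^A+c\int_0^1e^{tA}H'e^{(1-t)A}\,\mathrm dt+O(c^2).
$$
Compare the coefficients of $c$ and multiply on the right by $e^{-A}$. This gives
$$
\frac{e^{\mathrm{ad}_A}-1}{\mathrm{ad}_A}H'=\int_0^1e^{t\,\mathrm{ad}_A}H\,\mathrm dw_t,
$$
so $H'=\sum_k\beta_k(w)\,\mathrm{ad}_A^kH$.

(b) For $k\ge2$, the Fourier series of the Bernoulli polynomials gives
$$
\beta_k(w)=-\sum_{j\ne0}\frac{\hat w_j}{(2\pi\mathrm ij)^k}
=-\frac{2\operatorname{Re}(\mathrm i^{-k}\hat w_q)+o(1)}{(2\pi q)^k}.
$$
Call $k$ *good* if $|\beta_k(w)|\ge|\hat w_q|(2\pi q)^{-k}$. Of any two consecutive large integers, at least one is good.

For good $k$, the hypothesis gives $|\mathrm{ad}_A^kH|\le C(k+1)!\,(2\pi q/a)^k$. For any other large $k$, the index $k-1$ is good. Cauchy's estimate, applied to $\mathrm{ad}_A^kH=[A,\mathrm{ad}_A^{k-1}H]$, gives a bound of the same form on a fixed smaller neighbourhood. The factor $k+1$ is absorbed because $r<a/(2\pi q)$. ∎

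## Appendix B: Proofs of the Theorems

### B.1 Proof of Theorem 4.1

**The two radii agree almost everywhere.** Consider the psh functions
$$
\frac1k\log\Big(\max_{i\ge2}\frac{|\mathrm{ad}_A^kf_i|}{k!}\Big)
$$
on $\Omega$. They are locally uniformly bounded above because $R_*>0$, and their upper limit is $-\log R$. The definition of $R_*$ gives $(-\log R)^*\le-\log R_*$, and (P3) gives the reverse inequality. By (P2), $R=R_*$ almost everywhere on $\mathbb R^u$.

**Part (a).** On $\Omega\times\mathbb C^d$, define
$$
p_n(z,b)=\frac1n\log\frac{|F_n(z;b)|}{n!}.
$$
By Lemma 3.2, these psh functions are locally uniformly bounded above, and
$$
p^*(z,b)\le-\log\big(2\pi R_*(z)\big)\qquad\text{for all }b\in\mathbb C^d. \tag{10}
$$
For fixed $z$, the psh function $p^*(z,\cdot)$ is therefore bounded above on $\mathbb C^d$. By (P4), $p^*(z,b)=p^*(z,0)$.

Suppose that $p^*(z,0)<-\log a$. By (P3), $|F_n|\le Cn!\,a^{-n}$ for all $n$ on a neighbourhood of $(z,0)$. Consider the tent function
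$$
w_t=\min\Big\{\frac t{t_1},\frac{1-t}{1-t_1}\Big\},
\qquad
\hat w_1=\frac{e^{2\pi\mathrm it_1}-1}{2\pi\mathrm i\,t_1(1-t_1)}\ne0.
$$
Its first harmonic is one. For each $i\ge2$, the bridges $c\,w\,e_i$ with $c\in\mathbb C$ form a line through the origin of $\mathbb C^d$. Cauchy's estimate in $c$ and Lemma 3.4(a) give
$$
|\beta_k(w)\,\mathrm{ad}_A^kf_i|\le C(k+1)!\,a^{-k}
$$
near $z$. Lemma 3.4(b) now gives $R_*(z)\ge a/(2\pi)$.

This holds whenever $p^*(z,0)<-\log a$, so (10) is an equality. By (P2), almost every real $(y,b)$ satisfies both $p=p^*$ and $R=R_*$. This proves (a).

**Part (b).** Fix such a pair $(y,b)$. For $a<2\pi R$, Lemmas 3.2 and 3.3 show that, for large $N$,
$$
Q_N(\kappa)=\kappa^{-N-1}\big(\Psi_{N,\kappa/N}(y)-\Phi_{\kappa/N}(y)\big)
$$
is holomorphic on $|\kappa|<ea$ and bounded there by $2\delta(ea)^{-N-1}$. Letting $a\uparrow2\pi R$ gives
$$
\chi(\kappa):=\limsup_N\frac1N\log|Q_N(\kappa)|\le-\log(2\pi eR),\qquad|\kappa|<2\pi eR.
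$$
This is the claimed inequality, and it settles the case $R=\infty$.

Suppose that $R<\infty$. By (4), $Q_N(0)=-F_{N+1}(y)/N^{N+1}$. Part (a) and Stirling's formula give $\chi(0)=-\log(2\pi eR)$.

On each disc $|\kappa|<ea$, the subharmonic function $\chi^*$ thus attains its maximum at the origin. It is constant by (P4). By (P2), $\chi(\kappa)=-\log(2\pi eR)$ for almost every real $\kappa$ in the disc. Taking a sequence $a\uparrow2\pi R$ completes the proof. ∎

### B.2 Proof of Theorem 4.2

The proof uses one fact about the activation.

**Lemma B.1.** *For $j\ge1$, the iterate $\sigma^{\circ j}:\mathbb R\to\mathbb R$ has no entire extension.*

*Proof.* The function $\sigma$ is meromorphic and non-constant, with pole set $S_1=\mathrm i\pi(2\mathbb Z+1)$. Put $S_{j+1}=S_1\cup\sigma^{-1}(S_j)$. Each $S_j$ is closed and countable. The iterate $\sigma^{\circ j}$ is holomorphic on the connected set $\mathbb C\setminus S_j$, which contains $\mathbb R$. An entire extension would agree with it on this set.

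By Picard's theorem, $\sigma$ omits at most two values, so the preimage of an infinite set is infinite. Hence some point is mapped into $S_1$ by $\sigma^{\circ(j-1)}$, through finite intermediate values. At that point $\sigma^{\circ j}$ has a pole, which is a contradiction. ∎

*Proof of Theorem 4.2.* Regard $\theta$ as a list of extra state coordinates with zero velocity. The resulting fields are real-analytic in $(z,\theta)$. By Lemma 3.2, the functions
$$
p_n(z,\theta)=\frac1n\log\frac{|F_n(z;\theta)|}{n!}
$$
are locally uniformly bounded above on a connected complex neighbourhood of the real $(z,\theta)$-space. In particular, $\lambda<\infty$.

Suppose that $p^*\equiv-\infty$. Choose a channel $i\ge2$ for which $w=X^i$ is not affine. Define parameters $\theta(c)$ as follows.

- The first unit of each hidden layer reads the first unit of the preceding layer with weight one.
- Output entry $(1,1)$ has bias $\operatorname{artanh}(1/2)$.
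- Output entry $(1,i)$ reads the first unit of the last hidden layer with weight $c$.
- All other parameters are zero.

If there are $j$ hidden layers and $\psi=\sigma^{\circ j}$, then
$$
f_1=\tfrac12e_1,\qquad f_i=\tanh(c\psi(z_1))\,e_1=c\,\psi(z_1)e_1+O(c^3),
$$
and the other fields vanish. By Lemma 3.4(a),
$$
\partial_cF_{k+1}\big|_{c=0}=\beta_k(w)\,\mathrm{ad}_{f_1}^k(\psi e_1)=\beta_k(w)\,2^{-k}\psi^{(k)}(z_1)\,e_1.
$$

For every $a>0$, (P3) gives $|F_n|\le C_an!\,a^{-n}$ near $(0,\theta(0))$. Cauchy's estimate in $c$ and Lemma 3.4(b) then show that the Taylor series of $\psi$ at zero has infinite radius of convergence. This contradicts Lemma B.1.

By (P1) and (P2), $\lambda>0$ for almost every real $(\theta,y)$. At these points, Lemma 3.2 forces $R_*(y)<\infty$. For each $\theta$, Appendix B.1 shows that $R=R_*$ for almost every $y$. Fubini's theorem completes the proof. ∎

### B.3 Proof of Theorem 4.3

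(a) Choose $a<a_1<2\pi r_1$ with $r_1<1$, and put $\delta=(1-r_1)/4$. A solution of (1) moves by at most $|\varepsilon|$ while it is in the unit ball. Hence $G(z,\varepsilon)$ is holomorphic and bounded by one when $|z|+|\varepsilon|<1$.

Since $|F_1|\le1$, the orbit $Y_0$ from any $|z|\le\delta$ is holomorphic for $|s|<r_1$ and satisfies $|Y_0(s)|\le\delta+r_1$. As $r_1+3\delta<1$, Lemma 3.1 applies with $M=1$. It gives $|F_n|\le Cn!\,a_1^{-n}$ on the ball of radius $\delta$, with $C$ depending only on the choices above. Lemma 3.3 completes the proof, since $2\delta<1$.

(b) Put $w_t=\min\{t,1-t\}$ and
$$
X_t=\sqrt{1-\varepsilon}\;t\,e_1+\sqrt\varepsilon\;w_t\,e_2.
$$
This path has length one. Consider the fields $f_1=e_1$ and $f_2=g(z_1)e_2$, with all others zero. They belong to $\mathcal F$ whenever $g$ is entire, real on $\mathbb R$, and bounded by one on the unit disc. With $\nu=\varepsilon\sqrt{1-\varepsilon}$,
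$$
\Phi_\varepsilon(0)=\nu e_1+\varepsilon^{3/2}\Big(\int_0^1g(\nu t)\,\mathrm dw_t\Big)e_2.
$$

Brackets containing $f_2$ more than once vanish. Hence there are a real number $\alpha$ and a real polynomial $P$, both depending only on $\ell$, such that
$$
\bar f(\ell)=\alpha e_1+(P(\partial)g)(z_1)\,e_2.
$$
Its time-one flow from zero is
$$
\alpha e_1+\Big(\int_0^1(P(\partial)g)(\alpha t)\,\mathrm dt\Big)e_2.
$$
If $|\alpha-\nu|\ge\varepsilon^2$, then the first coordinate already gives the claim.

Otherwise, put $\omega=2\pi/\alpha=2\pi/\varepsilon+O(1)$ and take $g(z)=e^{-\omega}\cos(\omega z+\vartheta)$ with $\vartheta$ real. This function is admissible. The second coordinate of the flow is the integral of a sinusoid over one period, so it is zero. For a suitable $\vartheta$, the second coordinate of $\Phi_\varepsilon(0)$ is
$$
\varepsilon^{3/2}e^{-\omega}\Big|\int_0^1e^{\mathrm i\omega\nu t}\,\mathrm dw_t\Big|.
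$$
Since $\omega\nu=2\pi+O(\varepsilon)$ and $|\hat w_1|=2/\pi$, this is at least $c\,\varepsilon^{3/2}e^{-2\pi/\varepsilon}$ for small $\varepsilon$. ∎

### B.4 Proof of Theorem 4.4

**Upper bound.** Let $r_1<\pi/2$. For $|s|<r_1$, the orbit $y+se_1/2$ stays a fixed distance inside a strip on which the fields are bounded, uniformly in real $y$. For each $a<\pi^2$, Lemmas 3.1 and 3.3 therefore give $\sup_yE_{\lfloor a/\varepsilon\rfloor}(\varepsilon,y)\le e^{-a/\varepsilon}$ for small $\varepsilon$.

**Lower bound.** Let $0<\varepsilon\le1$ and $w_t=\min\{t,1-t\}$. Direct integration gives
$$
\int_0^1e^{t\xi}\,\mathrm dw_t=-\frac{(e^{\xi/2}-1)^2}{\xi},
\qquad
\sum_k\beta_k(w)\xi^k=-\tanh(\xi/4).
$$
Put $P_N(\xi)=\sum_{k<N}\beta_k(w)\xi^k$.

Brackets containing $f_2$ more than once vanish, so Lemma 3.4(a) gives every term exactly. The first coordinate has no error. With $s=2y_1$, the error in the second coordinate is
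$$
D_N(s)=\varepsilon\int_0^1\big(P_N(\varepsilon\partial)\tanh\big)(s+\varepsilon t)\,\mathrm dt-\varepsilon\int_0^1\tanh(s+\varepsilon t)\,\mathrm dw_t.
$$
Cauchy's estimate on unit circles gives $|\tanh^{(k)}(s)|\le Ck!\,e^{-2|s|}$ for $k\ge1$. The $\beta_k$ are bounded and $\beta_0=\int\mathrm dw=0$, so
$$
|D_N(s)|\le CN!\,e^{-2|s|}. \tag{11}
$$

The Fourier transform of $\tanh'$ is $\pi\omega/\sinh(\pi\omega/2)$. Transforming $D_N'$ gives, for $\omega>0$,
$$
|\hat D_N(\omega)|=\frac{\pi\varepsilon\,|m_N(\mathrm i\varepsilon\omega)|}{\sinh(\pi\omega/2)},
\qquad
m_N(\xi)=\frac{(e^\xi-1)P_N(\xi)+(e^{\xi/2}-1)^2}{\xi}.
$$
We evaluate this at two frequencies. First, $|m_N(2\pi\mathrm i)|=2/\pi$ for every $N$, so
$$
\|D_N\|_{L^1}\ge4\varepsilon\,e^{-\pi^2/\varepsilon}. \tag{12}
$$
Second, $m_N(3\pi\mathrm i)=2(1+T_N)/(3\pi)$, where $T_N$ is the Taylor polynomial of $\tan$ of degree less than $N$, evaluated at $3\pi/4$. The even coefficients of $\tan$ vanish, and the coefficient of odd degree $k$ is at least $2(2/\pi)^{k+1}$. Hence
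$$
\|D_N\|_{L^1}\ge c\,\varepsilon\,(3/2)^Ne^{-3\pi^2/(2\varepsilon)}. \tag{13}
$$

By (11) and (12), at least half of $\|D_N\|_{L^1}$ comes from $|s|\le C'(N^2+1/\varepsilon)$, for an absolute constant $C'$. Therefore
$$
\sup_yE_N(\varepsilon,y)=\|D_N\|_{L^\infty}\ge\frac{c\,\|D_N\|_{L^1}}{N^2+1/\varepsilon}. \tag{14}
$$

If $N\le\varepsilon^{-2}$, then (12) and (14) give the lower bound $c\,\varepsilon^5e^{-\pi^2/\varepsilon}$. If $N>\varepsilon^{-2}$ and $\varepsilon$ is small, then (13) and (14) give the lower bound one. This proves the first claim. For fixed $\varepsilon$, (13) and (14) show that the error tends to infinity with $N$, which proves the second. ∎
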